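\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp efficiency bounds for estimation from finitely many values of the Laplace transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models for non-negative data with an intractable density are often fitted through finitely many values or derivatives of the empirical Laplace transform. We determine how much Fisher information such methods must lose, and where the transform should be evaluated. For a general class of laws with a power tail, the smallest relative loss attainable with $k$ real or complex points is $\exp\{-(2\pi+o(1))\sqrt{\kappa k}\}$, where $\kappa$ depends only on the tail exponents. All asymptotically optimal sets of points share an explicit limiting distribution. The class includes the positive stable, positive Linnik and compound Poisson Tweedie laws. For the tempered stable Tweedie law of index $\gamma$, the logarithm of the loss has order $-k/\log k$, and the constant is $2\pi^2\gamma$ when $\gamma\le1/2$. In contrast, for the positive stable law, neither the characteristic function nor exponentially censored moments at a single point can achieve more than a polynomial rate.
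\end{abstract}

\section{Introduction}

Several important models for non-negative data, such as the positive stable, Linnik and Tweedie laws, have an elementary Laplace transform and a density which is hard to evaluate. It is then natural to replace the likelihood by a few values of the empirical transform. Barabesi et al.\ (2024) develop this idea through exponential censoring, that is, by matching the transform and its first derivatives at one data-driven point. Their estimators are explicit and asymptotically normal, but the price paid with respect to maximum likelihood is left open.

It has long been known that transform methods reach arbitrarily high efficiency when enough points are used (Feuerverger and McDunnough, 1981, 1984; Brant, 1984; see also Merkouris, 2007). Full efficiency can be obtained from a continuum of points (Carrasco and Florens, 2000; see Massing, 2023, for tempered stable laws). For the characteristic function of stable laws on an equispaced grid, Matsui and Sueishi (2022) bound the error of the approximate score by a negative power of the number of points. The choice of a small number of points has also been studied (see e.g.\ Laurence and Morgan, 1987). The best points are often found to coalesce, a phenomenon called diagonal optimization by Yao and Morgan (1999), which speaks in favour of derivatives at a single point. To our knowledge, however, neither the best efficiency attainable with $k$ points nor the optimal placement of the points has been determined for these models when $k$ is large.

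This paper answers both questions. Let $\delta_k$ be the smallest fraction of the Fisher information, in the least favourable direction, which is lost by using $k$ values or derivatives of the empirical transform. The points may lie anywhere in the closed right half-plane, so that the characteristic function is included. We obtain the following rates as $k\to\infty$.
\begin{center}
\begin{tabular}{lll}
\hline
Model & Points & $\log(1/\text{loss})$\\
\hline
Positive stable, $0<\gamma<1$ & optimal & $\sim2\pi\sqrt{\gamma k}$\\
 & one real multiple point & $\le2\gamma\log k+O(1)$\\
 & imaginary & $\le3\log k+O(1)$\\
Tweedie, $\gamma<0$ & optimal & $\sim2\pi\sqrt{|\gamma|k}$\\
Tweedie, $0<\gamma\le1/2$ & optimal & $\sim2\pi^2\gamma\,k/\log k$\\
Tweedie, $1/2<\gamma<1$ & optimal & $\asymp k/\log k$\\
\hline
\end{tabular}
\end{center}
Thus, for the positive stable law, a loss of $1/n$ is achieved with about $(\log n)^2/(4\pi^2\gamma)$ real points, whereas the two established approaches need a power of $n$. All the sharp rates are instances of one formula. The number of points needed for a loss $\delta$ is asymptotic to
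\begin{equation}\label{weyl}
\frac1{2\pi^2}\int_0^\infty\log_+\frac{\mathrm{Var}(e^{-sX}\mid X>0)}{\delta}\,\frac{ds}{s+\theta},
\end{equation}
where $\theta\ge0$ is the tempering parameter.

The proofs rest on the approximation of scores by exponential sums. Root-exponential rates, and the use of Blaschke products to prove them, go back to Newman (1964, 1979) and Andersson (1980); see Braess and Hackbusch (2005) for exponential sums. The closest work is Darrow (2026), who finds the sharp exponent for the uniform approximation of powers by real exponential sums, and linearly tapered limit laws for near-optimal Gaussian and rational approximants. Our lower bounds use the same mechanism as his Theorem 3.1, namely a squared Blaschke product and Jensen's inequality at each scale. Those results do not cover the present problem. The scores are ratios of special functions, which need not be Laplace transforms of positive measures, and they must be approximated simultaneously in the $L^2$ norm of the model. Moreover, the points may be complex, and the regime $k/\log k$ is due to light tails rather than to a power singularity.

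Section 2 defines the information loss and recalls its statistical meaning. Section 3 contains the general theorem. The positive stable and Tweedie laws are treated in Sections 4 and 5, and Section 6 closes with some comments.

\section{Preliminaries}

Let $X$ have law $P=P_\vartheta$ on $[0,\infty[$, where $\vartheta$ is an interior point of a finite-dimensional parameter space. We assume that $P$ has a positive continuous density $f$ on $]0,\infty[$, and possibly an atom at zero. Let $L_X(s)=E(e^{-sX})$, let $\dot\ell$ be the score vector, and let $I=E(\dot\ell\dot\ell^\top)$ be finite and non-singular. By a \emph{score} we mean a real linear combination of the components of $\dot\ell$. The norm of $L^2(P)$ is denoted by $\|\cdot\|$.

A \emph{design} $S$ is a finite multiset in $\{\re s\ge0\}\setminus\{0\}$, invariant under conjugation, whose purely imaginary points are simple. Its size is counted with multiplicity. Let $V_S$ be the space of real functions in the span of the constants and of
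\[
x^re^{-sx},\qquad s\in S,\quad 0\le r<\text{multiplicity of }s.
\]
A design of size $k$ therefore provides $k$ real sample means. Let $\dot\ell_S$ be the orthogonal projection of $\dot\ell$ on $V_S$, and $I_S=E(\dot\ell_S\dot\ell_S^\top)$. We define
\[
\delta(S)=\max_{u\ne0}\Big(1-\frac{u^\top I_Su}{u^\top Iu}\Big)=\max_{\ell}\frac{\mathrm{dist}(\ell,V_S)^2}{\|\ell\|^2},\qquad \delta_k=\inf_{|S|\le k}\delta(S),
\]
where $\ell$ ranges over the non-zero scores. A sequence of designs $S_k$ of size $k$ is \emph{asymptotically optimal} if $\log\delta(S_k)\sim\log\delta_k$.

Suppose that the model is regular in the sense of Bickel et al.\ (1993). If $(1,h_S)$ is a basis of $V_S$, and $h_S(X)$ has mean $m(\vartheta)$ and covariance matrix $\Sigma$, then
\[
\dot\ell_S=\dot m^\top\Sigma^{-1}(h_S-m),\qquad I_S=\dot m^\top\Sigma^{-1}\dot m .
\]
These quantities involve only $L_X$ and its derivatives. The next statement is essentially classical (compare Brant, 1984, and Matsui and Sueishi, 2022), and explains the role of $\delta(S)$.

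\begin{proposition}\label{stat}
Let the model be regular and $I_S$ non-singular. A regular asymptotically linear estimator whose influence function has components in $V_S$ has asymptotic covariance matrix at least $I_S^{-1}$. This bound is attained by
\[
\widehat\vartheta=\widetilde\vartheta+I_S(\widetilde\vartheta)^{-1}\frac1n\sum_{i=1}^n\dot\ell_S(X_i;\widetilde\vartheta),
\]
where $\widetilde\vartheta$ is a $\sqrt n$-consistent estimator rounded to a grid of mesh $n^{-1/2}$. If $S=S_n$ contains the point $1$ with multiplicity tending to infinity, then $\sqrt n(\widehat\vartheta-\vartheta)$ converges in distribution to $\mathrm N(0,I^{-1})$.
\end{proposition}

\begin{proof}
The influence function $\xi$ of a regular estimator makes $E(\xi\dot\ell^\top)$ the identity matrix. Here $E(\xi\dot\ell^\top)=E(\xi\dot\ell_S^\top)$, so that $\mathrm{Var}(\xi)-I_S^{-1}=\mathrm{Var}(\xi-I_S^{-1}\dot\ell_S)$. Attainment follows from a first-order expansion of $m$.

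The functions $x^re^{-x}$, $r\ge0$, are total in $L^2(P)$, by uniqueness of Laplace transforms. By Dini's Theorem, $I_{S_n}\to I$ locally uniformly in $\vartheta$. At a deterministic $\vartheta_n=\vartheta+O(n^{-1/2})$, the centred vector $I_{S_n}^{-1}\dot\ell_{S_n}-I^{-1}\dot\ell$ has second moment $\mathrm{tr}(I_{S_n}^{-1}-I^{-1})\to0$. By contiguity and rounding, $\widehat\vartheta$ is within $o_P(n^{-1/2})$ of Le Cam's one-step estimator, which is efficient (Bickel et al., 1993, Section 2.5).
\end{proof}

\begin{example}
Barabesi et al.\ (2024) use a data-driven point converging to $a_*=L_X^{-1}(1/e)$. By their Propositions 2 and 4, the influence functions of their estimators lie in $V_S$, where $S$ consists of $a_*$ with multiplicity two for the positive stable law and four for the Tweedie law.
\end{example}

We shall work with the dual description of the loss. If $h\perp V_S$, the signed measure $\mu=hP$ has a Laplace transform $F$ which vanishes at $0$ and on $S$, with multiplicities, and conversely. Moreover,
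\begin{equation}\label{dual}
\mathrm{dist}(\ell,V_S)=\max\Big\{\int\ell\,d\mu:\ \mu=hP,\ h\perp V_S,\ \|h\|\le1\Big\}.
\end{equation}
When $\mu$ has a Lebesgue density, also denoted by $\mu$, we have $\|h\|^2=\int\mu^2/f$.

Throughout, $D_\varphi=\{z\ne0:|\arg z|\le\varphi\}$. The Hankel contour $\mathcal H$ is the boundary of $D_{3\pi/4}\cap\{|z|\ge1\}$, oriented upwards. The positive constants $c$ and $C$ may depend on the model and on fixed auxiliary parameters, but not on the design or its size.

\section{Information loss for a general class of laws}

We consider the following conditions.
\begin{itemize}
\item[(A)] For some $\varphi\in\,]0,1]$ and $p\ge1$, every score extends holomorphically from $]0,\infty[$ to $D_\varphi$, where it is $O(|x|^p+|x|^{-p})$.
\item[(B)] As $x\to\infty$, one of the following holds.\\
(B1) $f(x)\asymp x^{-1-\alpha}$ with $0<\alpha<2$. We then set $\theta=0$.\\
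(B2) $\log f(x)\sim-\theta x$ with $\theta>0$. We then set $\alpha=\infty$.
\item[(C)] At the origin, one of the following holds.\\
(C1) $f(x)\asymp x^{\beta-1}$ as $x\to0$, with $\beta>0$.\\
(C2) $E(e^{-sX};X>0)\le C\exp(-cs^\eta)$ for $s>0$, with $\eta>0$. We then set $\beta=\infty$.
\item[(D)] Under (B1), for every $m$, each score equals a finite real combination of terms $x^{-a}(\log x)^j$, with $a\ge0$ and $j\in\{0,1,\dots\}$, up to $O(|x|^{-m})$ as $x\to\infty$ in $D_\varphi$. Moreover, some score equals $\log x+\text{const}+o(1)$ there. Under (C1), the same holds as $x\to0$, with $1/x$ in place of $x$.
\end{itemize}
We call $\infty$ a \emph{power end} under (B1), and $0$ a power end under (C1). The logarithmic score in (D) expresses the fact that the tail exponent is unknown.

Four lemmas are needed. The first is a standard form of Laplace inversion.

\begin{lemma}\label{rep}
Let $w(x)=(1+|\log x|)^J(1+x^{-b})$ with $J,b\ge0$. Let $g$ be holomorphic on $\mathbb C\,\setminus\,]-\infty,0]$, real on $]0,\infty[$, and $O(w(|x|))$ in each $D_\phi$, $\phi<\pi$. Then the real function $\rho$ given by
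\begin{equation}\label{rho}
s\rho(s)=\frac1{2\pi i}\int_{\mathcal H}e^zg(z/s)\,dz,\qquad s>0,
\end{equation}
extends holomorphically to $\re s>0$, and $s\rho(s)=O(w(1/|s|))$ in each $D_d$, $d<\pi/2$. If a signed measure $\mu$ on $]0,\infty[$ has total mass zero, integrates $(1+|\log x|)w(x)$ and has Laplace transform $F$, then
\begin{equation}\label{pair}
\int g\,d\mu=\int_0^\infty\rho(s)F(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
For $s\in D_d$, integrate $e^{sz}g(z)/(2\pi i)$ over the boundary of $D_\phi\cap\{|z|\ge1/|s|\}$, where $\pi/2+d<\phi<\pi$. This gives the extension and the bound. Given $x>0$, deform the contour so that it passes to the left of $x$ and $1$. Fubini's Theorem and Cauchy's formula give
\[
\int_0^\infty(e^{-sx}-e^{-s})\rho(s)\,ds=\frac1{2\pi i}\int\Big(\frac1{x-z}-\frac1{1-z}\Big)g(z)\,dz=g(x)-g(1).
\]
The integral of the absolute value on the left is $O((1+|\log x|)w(x))$, so we may integrate with respect to $\mu$.
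\end{proof}

The second lemma is a variable-step version of the contour estimate for the trapezoidal rule (see Trefethen and Weideman, 2014, and Darrow, 2026, Lemma 3.3).

\begin{lemma}\label{quad}
Let $0<d<\pi/2$, and let $\psi\ge0$ be a compactly supported function on $\mathbb R$ with Lipschitz constant at most $\Lambda$, where $\Lambda\ge1$. There is a set of at most $1+\int\psi$ positive points with the following property. If $H$ is holomorphic in $\re s>0$, vanishes on this set, and $sH(s)=O(\min(|s|,1/|s|)^\varepsilon)$ in $D_d$ for some $\varepsilon>0$, then
\[
\Big|\int_0^\infty H(s)\,ds\Big|\le e^{C\Lambda}\int_{\mathbb R}\max_\pm|H(e^{u\pm id})|\,e^{u-2\pi d\psi(u)}\,du ,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
For $1\le j\le m=\lfloor2\int\psi\rfloor$, choose $t_j$ with $2\int_{-\infty}^{\log t_j}\psi=j$, and set
\[
R(s)=\prod_{j=1}^m\frac{s-it_j}{s+it_j}.
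\]
On $]0,\infty[$, each factor has modulus one, and its argument increases by $\pi$ with positive derivative. Its modulus is smaller than one above the real axis and larger below. Hence $R-i$ has at most $1+m/2$ zeros in $\re s>0$, all real and simple. These form the required set.

Let $\arg s=d$ and $e_j=\min(|s|/t_j,t_j/|s|)$. The $j$-th factor is within $2e_j$ of $\pm1$, and its squared modulus is at most $1-e_j\sin d$. If $\sum e_j\le1/2$, then $|R(s)-i|\ge\sqrt2-1$. Otherwise, $|R(s)|\le e^{-(\sin d)/4}$. In both cases $|R(s)-i|\ge c$.

Now write $H=HR/(R-i)-iH/(R-i)$. Rotate the integral of the first term to $\arg s=d$, and that of the second to $\arg s=-d$. No pole is crossed, and $R(\bar s)=1/\overline{R(s)}$. Therefore
\[
\Big|\int_0^\infty H\Big|\le C\int_{\mathbb R}\max_\pm|H(e^{u\pm id})|\,|R(e^{u+id})|\,e^u\,du .
\]
Finally, $-\log|R(e^{u+id})|=\sum_jK(u-\log t_j)$, where
\[
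K(v)=\log\Big|\frac{e^{v+id}+i}{e^{v+id}-i}\Big|=2\sum_{l\ge0}\frac{(-1)^l\sin\{(2l+1)d\}}{2l+1}e^{-(2l+1)|v|}.
\]
This kernel is positive, has bounded variation and exponential decay, and its integral is $\pi d$. The counting function of the $\log t_j$ differs from $2\int_{-\infty}^u\psi$ by at most one. Integration by parts gives $\sum_jK(u-\log t_j)\ge2(K*\psi)(u)-C\ge2\pi d\psi(u)-C\Lambda$.
\end{proof}

The third lemma deals with functions which are holomorphic only in a narrow sector.

\begin{lemma}\label{stab}
Let $a<b$, $a\ne0$, $b>0$ and $\omega=\max(a,0)$. Let $r$ be holomorphic in $D_\varphi$, $\varphi\le1$, with $r(x)=O(\min(|x|^{1-a},|x|^{-1-b}))$. If a finite signed measure $\mu$ on $]0,\infty[$ integrates $x^{-\omega}$ and has Laplace transform $F$, then for $T\ge1$
\[
\Big|\int r\,d\mu\Big|\le Ce^{-\varphi T}\int x^{-\omega}\,d|\mu|+Ce^{5T}\int_0^\infty|F(s)|\min(s^a,s^b)\frac{ds}s ,
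\]
where $C$ does not depend on $\mu$ or $T$.
\end{lemma}

\begin{proof}
By rotation of the ray of integration, the Mellin transform $\widehat r(z)=\int_0^\infty r(x)x^{z-1}dx$ is $O(e^{-\varphi|\im z|})$ in the strip $a\le\re z\le b$. Consider the entire function
\[
\chi_T(z)=(\pi T)^{-1/2}\int_{-2T}^{2T}e^{(z-iv)^2/T}\,dv .
\]
The same expression with the integral over $\mathbb R$ equals one. Hence, in the strip, $\chi_T$ is bounded, $1-\chi_T=O(e^{-T})$ for $|\im z|\le T$, and the integral of $|\chi_T(z)|e^{2|\im z|}$ over a vertical line is $O(e^{5T})$. Set
\[
r_T(x)=\frac1{2\pi i}\int\widehat r(z)\chi_T(z)x^{-z}dz,\qquad
\rho_T(s)=\frac1{2\pi i}\int\widehat r(z)\chi_T(z)\frac{s^z}{\Gamma(z)}dz ,
\]
along any vertical line of the strip. The line $\re z=\omega$ gives $|r-r_T|\le Ce^{-\varphi T}x^{-\omega}$. Since $1/\Gamma(z)=O(e^{2|\im z|})$, the lines $\re z=a,b$ give $|\rho_T(s)|\le Ce^{5T}\min(s^a,s^b)$. Euler's integral on $\re z=b$ gives $r_T(x)=\int_0^\infty e^{-sx}\rho_T(s)\,ds/s$. The result follows from Fubini's Theorem.
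\end{proof}

These lemmas yield the designs.

\begin{proposition}\label{upper}
Assume {\rm(A)--(D)} and let $\varepsilon>0$. As $N\to\infty$, there are real designs with $\delta(S)\le e^{-2N+o(N)}$ and the following sizes.
\begin{itemize}
\item[(a)] If there is a power end, $|S|\le(1+\varepsilon)(1/\alpha+1/\beta)N^2/\pi^2$.
\item[(b)] Under {\rm(B2)} and {\rm(C2)}, $|S|=O(N\log N)$.
\item[(c)] If in case {\rm(b)} every score is a multiple of $x$ plus a function as in Lemma \ref{rep}, $|S|\le(1+\varepsilon)N\log N/(\pi^2\eta)$.
\end{itemize}
\end{proposition}

\begin{proof}
It is enough to treat each element $\ell$ of a basis of the scores, with a design which does not depend on $\ell$.

\emph{Decomposition.} In case (a), fix $m>p+1$. Let $E_\infty$ and $E_0$ be the expansions of order $m+1$ in (D), taken to be zero at an end which is not a power end. For a large integer $l$, the function $\chi(x)=(1+x)^{-2l}\sum_{j\ge l}\binom{2l}jx^j$ is $O(x^l)$ at $0$ and $1+O(x^{-l})$ at $\infty$. Write
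\begin{equation}\label{split}
\ell=g+r,\qquad g=\chi E_\infty+(1-\chi)E_0 .
\end{equation}
Then $g$ satisfies Lemma \ref{rep} with $b=0$. In $D_\varphi$, the remainder $r$ is $O(|x|^p+|x|^{-p})$, and it is $O(\min(|x|,1/|x|)^{m+1})$ at each power end. In case (b), take $g=0$, $r=\ell$ and any $m>p+1$. In case (c), take $r=0$, so that $\ell-g$ is a multiple of $x$.

\emph{Duality.} In $L^2(P)$ we have $e^{-sx}\to\mathbf 1_{\{x=0\}}$ as $s\to\infty$ and, under (B2), $(1-e^{-sx})/s\to x$ as $s\to0$. At the cost of two more points and an arbitrarily small error, we may adjoin these limits to $V_S$. A measure $\mu$ in \eqref{dual} is then carried by $]0,\infty[$, and it annihilates $x$ under (B2). By the Cauchy--Schwarz inequality, $|F|\le1$ in the right half-plane. Likewise, for fixed $d<\pi/2$ and $s\in D_d$,
\begin{equation}\label{Fb}
|F(s)|\le C|s|^{\alpha/2},\qquad|F(s)|\le C|s|^{-\beta/2},\qquad|F(s)|\le Ce^{-c|s|^\eta}
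\end{equation}
under (B1), (C1) and (C2), respectively. The first bound uses $F(0)=0$.

Let $A=1+5/\varphi$. Under (B2), $F(s)/s$ is holomorphic and bounded by a constant for $\re s\ge-\theta/3$. In this case we include in $S$ the point $1$ with multiplicity $\lceil C_1N\rceil$. Dividing by the corresponding power of $(s-1)/(s+1+2\theta/3)$ and using the maximum principle, we get, for $C_1$ large,
\begin{equation}\label{near}
|F(s)|\le C|s|e^{-AN},\qquad|s|\le1+\theta,\quad\re s\ge-\theta/4 .
\end{equation}

\emph{The remainder.} Put $u_-=-AN/m$ under (B1) and $u_-=0$ under (B2). Put $u_+=AN/m$ under (C1) and $u_+=\log(N^{1/\eta}\log N)$ under (C2). In cases (a) and (b), include the point $e^j$ with multiplicity $\lceil2AN\rceil$ for each integer $j\in[u_-,u_+]$. Since $\tanh(1/2)<e^{-1/2}$, division by the nearest Blaschke factor gives $|F(s)|\le e^{-AN}$ for $e^{u_-}\le s\le e^{u_+}$.

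Apply Lemma \ref{stab} to the function $re^{-\theta x/4}$ and the measure $e^{\theta x/4}\mu$, whose transform is $F(s-\theta/4)$. Take $T=N/\varphi$ and $b=m$, with $a=-m$ under (C1) and $a=p+1$ under (C2). The first integral in the lemma is bounded, because (C2) implies that all negative moments of $f$ are finite. The second is at most $N^Ce^{-AN}$. Indeed, we may use the last bound and \eqref{near} in the middle range, the weight $\min(s^a,s^b)$ at a power end, and \eqref{Fb} beyond $e^{u_+}$ under (C2). Thus
\[
\Big|\int r\,d\mu\Big|\le N^Ce^{-N}.
\]
This step uses $O(N\log N)$ points in case (b). In case (a), it uses at most $C_2N^2/m+O(N\log N)$ points, with $C_2$ independent of $m$.

\emph{The principal part.} In cases (a) and (c), let $\Lambda=N/\sqrt{\log N}$. For $u\le0$, set $Q(u)=\alpha|u|/2$ under (B1) and $Q(u)=\Lambda|u|$ under (B2). For $u\ge0$, set $Q(u)=\beta u/2$ under (C1) and $Q(u)=\Lambda(u-u_+)_+$ under (C2). Include the points given by Lemma \ref{quad} for
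\[
\psi=(N-Q)_+/(2\pi d),
\]
and apply that lemma to $H=\rho F$.

By \eqref{Fb} and \eqref{near}, the product $|F(e^{u\pm id})|e^{-2\pi d\psi(u)}$ is at most $C\min(e^{-N},e^{-Q(u)})$ on a half-line governed by (B1) or (C1). Under (B2), it is at most $Ce^{u-N}$ for $u\le0$. Under (C2), it is at most $e^{-N}$ on $[0,u_+]$ and $C\exp(-ce^{\eta u})$ beyond. Together with \eqref{pair} and the bound on $\rho$, this gives
\[
\Big|\int g\,d\mu\Big|\le e^{C\Lambda}N^Ce^{-N}=e^{-N+o(N)}.
\]
Finally, $2\pi d\int\psi$ is asymptotic to $(1/\alpha+1/\beta)N^2$ in case (a), and to $N\log N/\eta$ in case (c). It remains to take $d$ close to $\pi/2$ and $m$ large.
\end{proof}

We turn to lower bounds. With a design $S$ of size $k$ we associate the potential
\begin{equation}\label{U}
U(u)=\sum_{s\in S}\int_u^{u+1}\log\coth\frac{|v-\log|s+\theta||}2\,dv,\qquad\int_{\mathbb R}U(u)\,du=\frac{\pi^2k}2 .
\end{equation}
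For a point $s_j$, write $z=s+\theta$ and $z_j=s_j+\theta$, and define
\[
b_j(s)=\frac{z-z_j}{z+\bar z_j+|z_j|/k}.
\]
Let $B$ be the product of these factors over $S\cup\{0\}$, and let $B_1$ be the product over $n_1\le k$ further positive points. For an integer $M\ge4$, $x_0\ge0$ and $\sigma=e^u>\theta$, set
\begin{equation}\label{test}
F(s)=e^{-x_0s}B(s)^2B_1(s)\,G\Big(\frac{s+\theta}\sigma\Big),\qquad G(z)=\frac{z^M}{(1+z)^{2M}} .
\end{equation}

\begin{lemma}\label{low}
The function $F$ is the Laplace transform of a real function $\mu$ which annihilates $V_S$, vanishes on $[0,x_0]$ and satisfies
\begin{equation}\label{mub}
|\mu(x_0+y)|\le Ck^{2M}\sigma e^{-\theta y}\min\{\sigma y,1/(\sigma y)\}^{M-2},\qquad y>0 .
\end{equation}
Moreover,
\begin{equation}\label{jen}
\int_u^{u+1}\log|F(e^v-\theta)|\,dv\ge-2U(u)-e\sigma x_0-C(1+n_1).
\end{equation}
The constant $C$ depends only on $M$.
\end{lemma}

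\begin{proof}
For $\re z\ge0$ we have $|b_j|\le1$, and $|z|$ is at most $3k$ times the modulus of the denominator of $b_j$. Hence $|z^lb_j^{(l)}|\le2\,l!\,(3k)^l$. There are $O(k)$ factors, so $|z^l(B^2B_1)^{(l)}|\le C_lk^{2l}$.

Let $H(t)=(B^2B_1)(i\sigma t-\theta)G(it)$. Its derivatives up to order $M-2$ have $L^1$ norm $O(k^{2M})$, and $t^{M-2}H$ has bounded $L^1$ norm. Its inverse Fourier transform $\mu_0$ vanishes on the negative half-line, by analyticity in $\re z>0$. Taylor's formula at zero and integration by parts give $|\mu_0(y)|\le Ck^{2M}\min(y,1/y)^{M-2}$. Take $\mu(x_0+y)=\sigma e^{-\theta y}\mu_0(\sigma y)$. It is real because $S$ is invariant under conjugation, and it annihilates $V_S$ because of the zeros of $B$.

For $z>0$ we have $|b_j|\ge(1+1/k)^{-1}|z-|z_j||/(z+|z_j|)$. Thus the points of $S$ contribute at least $-2U(u)-2$ to \eqref{jen}, and every other factor contributes at least $-\pi^2/2-1$. Since $G$ is bounded below on $[1,e]$, \eqref{jen} follows.
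\end{proof}

We can now state the main result. Define $\kappa$ and $\varpi$ by
\[
\frac1\kappa=\frac1\alpha+\frac1\beta,\qquad
\varpi(t)=\begin{cases}(1-\alpha|t|/2)_+,&t<0,\\(1-\beta t/2)_+,&t>0,\end{cases}
\]
where $\varpi$ vanishes on a side with infinite exponent. Note that $\int\varpi=1/\kappa$.

\begin{theorem}\label{main}
Assume {\rm(A)--(D)}, with at least one power end. Then
\[
\delta_k=\exp\{-(2\pi+o(1))\sqrt{\kappa k}\},
\]
and this rate is attained by real designs. For every asymptotically optimal sequence $S_k$, the empirical distribution of the numbers $\log|s+\theta|/(\pi\sqrt{\kappa k})$, $s\in S_k$, converges weakly to the law with density $\kappa\varpi$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}(a). Suppose that, along a sequence $k\to\infty$, designs of size $k$ satisfy $\delta(S_k)\le e^{-2N}$ with $N\asymp\sqrt k$. We claim that
\begin{equation}\label{claim}
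\liminf U(Nt)/N\ge\varpi(t)/2,\qquad t\ne0 .
\end{equation}
Fix $t$ with $\varpi(t)>0$, and let $\sigma=e^{Nt}$. Let $\ell$ be the logarithmic score of (D), at $\infty$ if $t<0$ and at $0$ if $t>0$. Fix a large $M$, with $(M-4)|t|\ge2$, and write $\ell=g+r$ as in \eqref{split} with $m=M$. In \eqref{test}, take $B_1=1$, with $x_0=1$ if $t<0$ and $x_0=0$ if $t>0$.

If $t<0$, then $1/f(x)\le Cx^{1+\alpha}$ and $|r(x)|\le Cx^{-M}$ on the support of $\mu$. If $t>0$, then $e^{-2\theta x}/f(x)\le C(x^{1-\beta}+x^3)$ and $|r(x)|\le Cx^{M-4}$ for all $x>0$. In the latter case, only $x^{1-\beta}$ is needed on $]0,1]$ and only $x^3$ on $[1,\infty[$. For $M$ large, \eqref{mub} therefore gives, in both cases,
\begin{equation}\label{two}
\int\frac{\mu^2}f\le Ck^{4M}e^{2N\{1-\varpi(t)\}},\qquad\int|r\mu|\le Ck^{2M}e^{-(M-4)N|t|}\le Ck^{2M}e^{-2N}.
\end{equation}
From \eqref{dual}, \eqref{pair} and \eqref{two} we obtain
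\[
\Big|\int_0^\infty\rho F\Big|\le Ck^{2M}e^{-N\varpi(t)}.
\]

Now $\int_{\mathcal H}e^zdz=0$ and $\int_{\mathcal H}e^z\log z\,dz=-2\pi i$. By \eqref{rho} and dominated convergence, $s\rho(s)$ tends to $\pm1$ as $s\to0$ if $t<0$, and as $s\to\infty$ if $t>0$. So $\rho$ has constant sign and $|\rho(s)|\ge1/(2s)$ on a fixed neighbourhood $W$ of that end. On the positive axis,
\[
0\le F(s)\le\Big(\frac s{s+\theta}\Big)^2G\Big(\frac{s+\theta}\sigma\Big),
\]
and the integral of $|\rho|F$ outside $W$ is $O(e^{-MN|t|})$. For large $k$, $W$ contains the interval $\sigma\le s+\theta\le e\sigma$. By Jensen's inequality and \eqref{jen}, $\int_W|\rho|F\ge ce^{-2U(Nt)}$. Hence $e^{-2U(Nt)}\le Ck^{2M}e^{-N\varpi(t)}$, which proves \eqref{claim}.

By \eqref{U}, \eqref{claim} and Fatou's Lemma, $\liminf\pi^2k/N^2\ge1/\kappa$. This excludes $N=a\sqrt k$ for any $a>\pi\sqrt\kappa$, and proves the lower bound.

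If $S_k$ is asymptotically optimal, we may take $N\sim\pi\sqrt{\kappa k}$. The function $2NU(Nt)/(\pi^2k)$ is the probability density of $(\log|s+\theta|+Z)/N$, where $s$ is drawn uniformly from $S_k$ and $Z$ is independent with a fixed law. By \eqref{claim}, its lower limit is at least the probability density $\kappa\varpi$. Scheff\'e's argument gives convergence in $L^1$, and $Z/N\to0$ completes the proof.
\end{proof}

\begin{example}\label{linnik}
The positive Linnik law has $L_X(s)=K(\lambda s^\gamma)$ with $K(z)=(1+z)^{-\nu}$, where $0<\gamma<1$ and $\lambda,\nu>0$. It is a scale mixture of positive stable laws, so $f>0$, and
\[
xf(x)=\frac1{2\pi i}\int_{\mathcal H}e^wK(yw^\gamma)\,dw,\qquad y=\lambda x^{-\gamma}.
\]
The parameter derivatives replace $K(z)$ by $zK'(z)\log(w/x)$, $zK'(z)/\lambda$ and $-K(z)\log(1+z)$. For $|\arg y|\le\pi/16$, the expansions of these functions at $z=0$ and $z=\infty$ have uniform remainders and can be integrated termwise. The leading terms of $xf(x)$ are $\nu y/|\Gamma(-\gamma)|$ as $y\to0$ and $y^{-\nu}/\Gamma(\gamma\nu)$ as $y\to\infty$. By compactness, $f$ has no zero in a narrow sector. Dividing the expansions gives (A)--(D) with $\alpha=\gamma$ and $\beta=\gamma\nu$, the score for $\gamma$ being logarithmic at both ends. Thus Theorem \ref{main} holds with $\kappa=\gamma\nu/(1+\nu)$.
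\end{example}

\section{Information loss for the positive stable distribution}

The positive stable law $\mathrm{PS}(\gamma,\lambda)$ is the case $\theta=0$, $0<\gamma<1$ of
\begin{equation}\label{tw}
L_X(s)=\exp[\epsilon\lambda\{\theta^\gamma-(\theta+s)^\gamma\}],\qquad\epsilon=\mathrm{sgn}(\gamma).
\end{equation}
The Tweedie law $\mathrm{TW}(\gamma,\lambda,\theta)$ has $\theta>0$ and $\gamma<1$, $\gamma\neq0$. It is convenient to compute the scores of both at once. On $]0,\infty[$, the density is
\[
f(x)=e^{\epsilon\lambda\theta^\gamma-\theta x}\frac{\Phi(y)}x,\qquad y=\lambda x^{-\gamma},
\]
where $\Phi$ is the Wright function
\[
\Phi(y)=\sum_{j\ge1}\frac{(-\epsilon y)^j}{j!\,\Gamma(-j\gamma)}=\frac1{2\pi i}\int_{\mathcal H}\exp(w-\epsilon yw^\gamma)\,dw .
\]
It is entire, positive for $y>0$, and has a simple zero at the origin. Up to additive constants, the scores for $\lambda$, $\gamma$ and (in the Tweedie case) $\theta$ are $g_1/\lambda$, $g_2$ and $-x$, where
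\[
g_1=y\Phi'/\Phi,\qquad g_2=\partial_\gamma\Phi/\Phi-g_1\log x .
\]
Both $g_1$ and $\partial_\gamma\Phi/\Phi$ are convergent power series in $y$ near zero, with $g_1=1+O(y)$ non-constant. At the other end we need the asymptotics of Wright (1935, 1940), together with a derivative in $\gamma$, and so we include a proof.

\begin{lemma}\label{wright}
Let $\zeta=(|\gamma|y)^{1/(1-\gamma)}$ and $c_\gamma=(1-\gamma)/\gamma$. As $\zeta\to\infty$ in $D_\phi$,
\[
\Phi\sim\Big\{\frac\zeta{2\pi(1-\gamma)}\Big\}^{1/2}e^{-c_\gamma\zeta},\qquad g_1\sim-\frac\zeta\gamma,\qquad\frac{\partial_\gamma\Phi}\Phi=O(|\zeta|\log|\zeta|).
\]
This holds for some $\phi>0$ if $\gamma<0$, and for every $\phi<\pi$ if $0<\gamma<1$.
\end{lemma}

\begin{proof}
For $\zeta>0$, substitute $w=\zeta e^v$ and put
\[
q(v)=e^v-e^{\gamma v}/\gamma+c_\gamma,\qquad J[a]=\frac1{2\pi i}\int e^{\zeta q(v)}a(v)e^v\,dv .
\]
Then $\Phi$, $y\Phi'$ and $\partial_\gamma\Phi$ are $\zeta e^{-c_\gamma\zeta}$ times $J[1]$, $-(\zeta/\gamma)J[e^{\gamma v}]$ and $-(\zeta/\gamma)J[e^{\gamma v}(v+\log\zeta)]$, respectively. Note that $q(0)=q'(0)=0$ and $q''(0)=1-\gamma$. It suffices to show that, for $a=1$, $e^{\gamma v}$ and $ve^{\gamma v}$, the continuation of $J[a]$ to $D_\phi$ satisfies
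\begin{equation}\label{saddle}
J[a]=\{a(0)+o(1)\}\{2\pi(1-\gamma)\zeta\}^{-1/2}.
\end{equation}

If $\gamma<0$, use the segment $[-i\pi,i\pi]$ and the half-lines $t\pm i\pi$, $t\ge0$. We have $\re q(it)\le\cos t-1$ and $\re q(t\pm i\pi)\le-e^t-1$, while $|\im q|\le C|\re q|$ along the contour. Thus $\re(\zeta q)\le|\zeta|\re q/2$ for small $|\arg\zeta|$, and Laplace's method gives \eqref{saddle}.

Let $0<\gamma<1$. Suppose that $q(v)$ stays in a compact subset of the open left half-plane. Then $\re v$ is bounded, since $q\to c_\gamma>0$ as $\re v\to-\infty$ and $|q|\to\infty$ as $\re v\to\infty$. Moreover, $|q'(v)|$ is bounded below. Indeed, $q'(v)=e^v-e^{\gamma v}\to0$ would force $\re v\to0$ and $q(v)=c_\gamma(1-e^v)+o(1)$, whose real part is at least $-o(1)$. Local inverses of $q$ therefore continue along every path in the left half-plane.

By monodromy, there are holomorphic solutions $v_\pm(t)$ of $q(v)=-t$ on $\re t>0$, with $v_\pm(t)\sim\pm i\{2t/(1-\gamma)\}^{1/2}$ at zero. As $t\to\infty$, we have $e^{v_\pm}\sim-t$, so that $v_\pm=\log t+O(1)$ and $v_\pm'=O(1/|t|)$. For $t>0$ they trace the steepest descent contour
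\[
e^{(1-\gamma)\re v}=\frac{\sin(\gamma\im v)}{\gamma\sin(\im v)},\qquad|\im v|<\pi
\]
(see Zolotarev, 1986). Hence $J[a]=\int_0^\infty e^{-\zeta t}A(t)\,dt$, where $A$ is holomorphic in $\re t>0$, grows polynomially, and equals $\{a(0)+o(1)\}/(\pi\sqrt{2(1-\gamma)t})$ near zero. Rotating the ray to $\arg t=-(\arg\zeta)/2$ gives the continuation and \eqref{saddle}.
\end{proof}

By Lemma \ref{wright} and compactness, $f$ has no zero in a narrow sector, and (A) holds for all the laws \eqref{tw}. The power series in $y$ give the expansions required by (D) at the end where $y\to0$, with $g_2=-\log x+\text{const}+o(1)$. These asymptotics also show that the scores are square integrable and linearly independent.

When $0<\gamma<1$, we can invert those series termwise, using $x^{-a}=\int_0^\infty e^{-sx}s^{a-1}ds/\Gamma(a)$ and its derivative in $a$. The coefficients grow at most geometrically. Hence, for some $b_0>0$ and all $x>b_0$,
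\begin{equation}\label{ser}
g_1(x)=1+\int_0^\infty e^{-sx}\rho_1(s)\,ds,\qquad g_2(x)=\text{const}-\log x+\int_0^\infty e^{-sx}\rho_2(s)\,ds ,
\end{equation}
where $\rho_j$ is holomorphic in $\re s>0$ and $|s\rho_j(s)|\le C|s|^{\gamma/2}e^{b_0|s|}$. Moreover, $s\rho_1(s)$ is a non-zero power series in $s^\gamma$.

\begin{theorem}\label{ps}
For $\mathrm{PS}(\gamma,\lambda)$ with $0<\gamma<1$, Theorem \ref{main} holds with $\alpha=\gamma$ and $\beta=\infty$, so that
\[
\delta_k=\exp\{-(2\pi+o(1))\sqrt{\gamma k}\}.
\]
On the other hand, there is $c=c(\gamma,\lambda)>0$ such that, for all $k$:
\begin{itemize}
\item[(i)] if $S$ is any point $a>0$ with multiplicity $k$, then $\delta(S)\ge ck^{-2\gamma}$, and also $\delta(S)\ge c\min(1,a/k)^\gamma$;
\item[(ii)] if $S$ is any purely imaginary design of size $k$, then $\delta(S)\ge ck^{-3}$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $f(x)\asymp x^{-1-\gamma}$ at infinity, and (C2) holds with $\eta=\gamma$. This proves the first assertion.

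For the others, let $B$ be a real rational function which vanishes on $S$, is bounded by one in the right half-plane, is non-negative on $]0,\infty[$, and is at least $1/9$ on $[\sigma,2\sigma]$. With $G(z)=z^2/(1+z)^4$, put
\[
F(s)=e^{-s/\sigma}B(s)G(s/\sigma),\qquad H(t)=B(i\sigma t)G(it).
\]
Then $F$ is the transform of $\mu(x)=\sigma\mu_0(\sigma x-1)$, where $\mu_0$ is the inverse Fourier transform of $H$, and $\mu$ is carried by $x\ge1/\sigma$. For $\sigma\le1$, Plancherel's Theorem gives
\[
\int\frac{\mu^2}f\le C\sigma^{-\gamma}\int_0^\infty(1+y)^2\mu_0(y)^2dy\le C\sigma^{-\gamma}\Big(1+\int|H'|^2\Big).
\]
For small $\sigma$, \eqref{ser} and $\int\mu=0$ give $\int g_2\mu=\int_0^\infty(1/s+\rho_2)F$. The first factor is at least $1/(2s)$ on a fixed interval $]0,s_0]$. The integral beyond $s_0$ tends to zero with $\sigma$, uniformly in $B$. Thus $\int g_2\mu\ge c$ for $\sigma\le\sigma_0$, where $\sigma_0$ depends only on the model. By \eqref{dual},
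\begin{equation}\label{poly}
\delta(S)\ge c\sigma^\gamma\Big/\Big(1+\int|H'|^2\Big),\qquad\sigma\le\sigma_0 .
\end{equation}

For (i), take $B(s)=\{(s-a)/(s+a)\}^{2k}$. The derivative of $B(i\sigma t)$ has modulus $4ka\sigma/(a^2+\sigma^2t^2)$. This is at most $1$ if $a\ge4k\sigma$, and at most $t^{-2}$ if $a\le\sigma/(4k)$. In both cases $B\ge1/9$ on $[\sigma,2\sigma]$ and $\int|H'|^2\le C$. The choice $\sigma=\min\{\sigma_0,a/(4k)\}$ proves the second bound, which implies the first when $a>\sigma_0/(4k)$. For smaller $a$, take $\sigma=\sigma_0$.

For (ii), take $\sigma=\sigma_0$ and $B(s)=\prod_{s_j\in S}(s-s_j)/(s-s_j+\sigma/k)$. The factors come in conjugate pairs, and $B\ge(1+1/k)^{-k}$ on $[\sigma,2\sigma]$. At $s=i\sigma t$, the derivative of each factor with respect to $t$ has $L^2$ norm $(\pi k/2)^{1/2}$. Hence $\int|H'|^2\le Ck^3$, and \eqref{poly} concludes.
\end{proof}

\begin{remark}
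Adding censored moments of higher order at the point $a_*$ of Barabesi et al.\ (2024) leaves a loss of at least $ck^{-\gamma}$. Optimizing the point for each $k$ can at best double this exponent. In particular, diagonal optimization fails for all large $k$. The optimal points are spread over the range $-2\pi\sqrt{k/\gamma}\lesssim\log s\lesssim0$, with a triangular density on the logarithmic scale.
\end{remark}

\begin{example}
Consider the generalized Jacobi law with $L_X(s)=1/\cosh(s^\gamma)$, $0<\gamma<1/2$. It is a scale mixture of positive stable laws of index $2\gamma$, so $f>0$. At infinity, the argument of Example \ref{linnik} with $K=1/\cosh$ gives (B1) and (D) with $\alpha=2\gamma$. Also, $xf(x)=2\sum_{j\ge0}(-1)^j\Phi((2j+1)x^{-\gamma})$. By Lemma \ref{wright}, the terms with $j\ge1$ and their derivatives in $\gamma$ are exponentially smaller than the first term as $x\to0$ in a narrow sector. This gives (A), while (C2) is immediate. Thus Theorem \ref{main} holds with $\kappa=2\gamma$.
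\end{example}

\section{Information loss for the Tweedie distribution}

For $\gamma<0$, the Tweedie law is compound Poisson and has a power end at the origin. For $0<\gamma<1$, both tails are light, and a faster rate appears.

\begin{theorem}\label{twe}
Consider $\mathrm{TW}(\gamma,\lambda,\theta)$ with $\theta>0$.
\begin{itemize}
\item[(i)] If $\gamma<0$, Theorem \ref{main} holds with $\alpha=\infty$ and $\beta=|\gamma|$, so that $\log(1/\delta_k)\sim2\pi\sqrt{|\gamma|k}$.
\item[(ii)] If $0<\gamma\le1/2$, then $\log(1/\delta_k)\sim2\pi^2\gamma k/\log k$. For every asymptotically optimal sequence, the empirical distribution of $\log|s+\theta|/\log k$, $s\in S_k$, converges weakly to the uniform law on $[0,1/\gamma]$.
\item[(iii)] If $1/2<\gamma<1$, then $\log(1/\delta_k)\asymp k/\log k$.
\end{itemize}
These rates are attained by real designs.
\end{theorem}

\begin{proof}
Condition (B2) holds in all cases; for $\gamma<0$, note that $\zeta=o(x)$ in Lemma \ref{wright}. If $\gamma<0$, then $f(x)\asymp x^{|\gamma|-1}$ at zero, and (i) follows.

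Let $0<\gamma<1$ and $b=\gamma/(1-\gamma)$. Condition (C2) holds with $\eta=\gamma$, and Proposition \ref{upper}(b) gives the upper bound on $\delta_k$ in (iii).

For $\gamma\le1/2$, the positive stable density is hyperbolically completely monotone (Bosch and Simon, 2016). Every such density extends to a holomorphic function without zeros on $\mathbb C\,\setminus\,]-\infty,0]$ (Bondesson, 1992, Chapter 5). Hence $g_1$ and $g_2$ are holomorphic there. Since $\zeta$ is proportional to $x^{-b}$ and $b\le1$, Lemma \ref{wright} applies as $x\to0$ in every $D_\phi$, $\phi<\pi$. So $g_1$ and $g_2$ satisfy Lemma \ref{rep}, and Proposition \ref{upper}(c) gives the upper bound on $\delta_k$ in (ii).

For the lower bounds, suppose that $\delta(S_k)\le e^{-2N}$ along a sequence, with $N\asymp k/\log k$. Put $t_0=1/\gamma$ in case (ii) and $t_0=1/8$ in case (iii). We claim that
\begin{equation}\label{claim2}
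\liminf U(t\log N)/N\ge1/2,\qquad0<t<t_0 .
\end{equation}
We test $g_1$ against \eqref{test}, with $M=4$ and $\sigma=e^u=N^t$. The choices of $x_0$ and $B_1$ depend on the case.

In case (ii), let $\rho$ correspond to $g_1$ through Lemma \ref{rep}. By \eqref{rho}, Lemma \ref{wright} and dominated convergence, $s\rho(s)\sim-cs^b$ as $s\to\infty$. As $s\to0$, the first non-constant term in the series of $g_1$ shows that $s\rho(s)$ is asymptotic to a non-zero multiple of a power of $s$. Thus $\rho$ has finitely many sign changes on $]0,\infty[$, and we take these as the zeros of $B_1$. Put $R=\infty$ and $x_0=N^{-a}$, where $\max(0,t-1)<a<1/b$. This is possible because $1/b=1/\gamma-1$.

In case (iii), let $\rho=\rho_1$ be as in \eqref{ser}, and put $R=N^{1/3}$ and $x_0=N^{3/4}$. For suitable constants, the function
\[
\Psi(z)=cs\rho(s)e^{-Cs},\qquad s=\sqrt z,
\]
is holomorphic, bounded by one and not identically zero in $\re z>0$. By the Blaschke condition, the real zeros $s_j\ge1$ of $\rho$ satisfy $\sum s_j^{-2}<\infty$. There are finitely many zeros in $]0,1]$. Hence $\rho$ has $O(R^2)=o(N)$ sign changes in $]0,R]$, and we take these as the zeros of $B_1$. Since $|F(s)|\le e^{-x_0s}$, for large $N$ we have
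\[
\int_R^\infty|\rho F|\le\exp(-N^{13/12}/2).
\]
Furthermore, the mean of the non-negative superharmonic function $-\log|\Psi|$ over an interval $[Z,CZ]$, $Z\ge1$, is $O(Z)$. To see this, fix $z_*>0$ with $\Psi(z_*)\ne0$ and use the Riesz decomposition. Harnack's inequality controls the harmonic part. The mean of each Green function $\log|(z+\bar w)/(z-w)|$ is at most $C'Z$ times its value at $z_*$. Taking $Z\asymp\sigma^2=o(N)$, we find
\begin{equation}\label{logrho}
\int_u^{u+1}\log|\rho(e^v-\theta)|\,dv\ge-o(N).
\end{equation}
In case (ii), \eqref{logrho} follows directly from the asymptotics of $\rho$.

In both cases, $\rho F$ has constant sign on $]0,R[$, and $\int g_1\mu=\int\rho F$. Moreover, $n_1$, $\sigma x_0$, $x_0$ and $x_0^{-b}$ are all $o(N)$. By Lemma \ref{wright},
\[
1/f(x)\le C(1+x^2)\exp(\theta x+Cx^{-b}),
\]
so \eqref{mub} gives $\int\mu^2/f\le e^{o(N)}$. Jensen's inequality, \eqref{jen}, \eqref{logrho} and \eqref{dual} now yield
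\[
e^{-2U(u)-o(N)}\le\int_0^R|\rho F|\le e^{-N+o(N)},
\]
which is \eqref{claim2}.

By \eqref{U} and Fatou's Lemma, $\liminf\pi^2k/(N\log N)\ge t_0$. This proves both lower bounds. For an asymptotically optimal sequence in case (ii), we may take $N\log N\sim\pi^2\gamma k$. The probability densities $2(\log N)U(t\log N)/(\pi^2k)$ then have lower limit at least $\gamma$ on $]0,1/\gamma[$, and we conclude as in Theorem \ref{main}.
\end{proof}

\begin{remark}
Let $v(s)=\mathrm{Var}(e^{-sX}\mid X>0)$ and $l=\log(1/\delta)$. Under (B1), $v(s)\asymp s^\alpha$ at zero, and under (C1), $v(s)\asymp s^{-\beta}$ at infinity. These ends contribute asymptotically $l^2/(2\alpha)$ and $l^2/(2\beta)$ to the integral in \eqref{weyl}. An end of type (B2) contributes $O(l)$, and one of type (C2) contributes $O(l\log l)$. For the Tweedie law with $0<\gamma<1$, we have $-\log v(s)\asymp s^\gamma$ at infinity, so the last contribution is asymptotic to $\gamma^{-1}l\log l$. Therefore $\min\{k:\delta_k\le\delta\}$ is asymptotic to \eqref{weyl} as $\delta\to0$, in the settings of Theorem \ref{main} and Theorem \ref{twe}(i)--(ii).
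\end{remark}

\section{Discussion and concluding remarks}

For the models considered here, the information which can be extracted from $k$ values of the Laplace transform is governed by the tails of the law. A number of real points which is polylogarithmic in $1/\delta$ retains all but a fraction $\delta$ of the Fisher information. Wherever the sharp constant has been found, complex points do not improve it and the limiting distribution of the optimal points is unique. The explicit estimators of Barabesi et al.\ (2024) are natural starting values in Proposition \ref{stat}. The multiple point required there for full efficiency can be added to an optimal design without changing the rate.

Some limitations should be noted. The designs are locally optimal, since they depend on the parameter, and the results concern the leading term of $\log\delta_k$. We have not studied small $k$, nor the numerical conditioning of $\Sigma$. Finally, for the Tweedie law with $1/2<\gamma<1$ we have obtained only the order of $\log\delta_k$. The scores may then have poles in the cut plane, and we do not know whether \eqref{weyl} still gives the correct constant.

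\end{document}
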